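\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm,dsfont,mathrsfs}
\usepackage{times,microtype}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathds 1}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\G}{\mathscr G}

\begin{document}

\title{\textbf{One Potential Suffices: A Short Regret Proof for Queue Control in Human-AI Service Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanari, Scarsini and Perchet introduced the \texttt{UCB-DPP} policy for a system in which a chatbot and a human agent, both of unknown effectiveness, handle $T$ tasks of $K$ types. Their main theorem bounds its regret by $\mathcal O(K\sqrt{T\log T})$. We give a short, self-contained proof of this theorem, for the same policy and the same tuning. We analyze the policy with a Huber potential, which is quadratic for moderate backlogs and linear for large ones. Its slope is bounded, so estimation errors are not amplified by long queues, and its final value pays for the unfinished tasks. The theorem then follows by summing one inequality over time, with no preliminary bound on the queues. The same inequality gives mean-rate stability.
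\end{abstract}

\section{Introduction}

A service platform that places a chatbot in front of a human agent can shorten the human queues by paying for more automation. If it does not know how well either of them handles each type of task, it has to learn this while keeping the queues under control. Montanari, Scarsini and Perchet~\cite{MSP} formalized this problem and designed the \texttt{UCB-DPP} policy, a Drift-Plus-Penalty (DPP) rule run on Upper Confidence Bounds (UCB). Their main result~\cite[Theorem~2]{MSP} is a regret bound of order $K\sqrt{T\log T}$. This paper gives a simpler proof of it.

\subsection{Motivation}

In the drift of a quadratic Lyapunov function, every estimation error is multiplied by a queue length. Most of the proof in~\cite{MSP} is spent on these factors and on the terminal backlog. It counts the slots with wide confidence intervals, builds a compensated backlog process, and applies a drift theorem from~\cite{YNW}. It then builds a second process, bounds its exponential moments and its running maximum, and deduces backlog bounds at the random times at which samples are collected.

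These steps can all be avoided, because the function used to analyze the policy need not be the one used to design it. We cap the slope of the quadratic. Below the cap, the usual comparison with the optimal static rule applies. Above the cap, comparison with a strictly feasible rule gives enough negative drift to pay the whole chatbot cost of the slot. Both cases lead to the same inequality, so we never need to know how often the queues are long.

\subsection{Contributions}

The main contribution is the proof itself. Its only external inputs are Hoeffding's inequality and linear programming duality. The static lower bound, the confidence intervals and the sum of the confidence radii are handled by standard arguments, as in~\cite{MSP}, and are proved here in full. The new part is Lemma~\ref{lem:decomposition}. Together with the elementary Lemma~\ref{lem:potential}, it replaces Lemmas~1--5 of~\cite{MSP}.

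A secondary contribution is an explicit bound. For fixed bounds on the terminal weights and slack $\varepsilon$, it is of order $\varepsilon^{-1}\sqrt{KT\log(KT)}$, which saves a factor $\sqrt K$ over the worst case of the explicit bound in~\cite{MSP}. The argument also covers critically loaded systems (Remark~\ref{rem:critical}).

\subsection{Related Work}

\paragraph{Queueing control and DPP.}
Comparing a greedy decision with a static randomized rule is the basic step in the analysis of MaxWeight~\cite{TE} and DPP~\cite{NeelyBook}. Finite-time backlog bounds are often derived from negative drift of the norm of the queue vector, through Hajek's theorem or its variants~\cite{Hajek,ES,YNW}. The closest precedent for our approach is Neely's analysis of DPP with known parameters~\cite{NeelySimple}. It keeps the final value of the quadratic Lyapunov function and combines it with a Lagrange multiplier bound. We borrow both ideas. Bounds on regret plus a final potential also appear in constrained online learning~\cite{SV,YWL}.

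\paragraph{Huber potentials.}
Our potential is Huber's function~\cite{Huber} of a weighted norm. Writing such a function as a minimum of quadratics is the classical half-quadratic device~\cite{GR}. The same function is the potential of dual averaging on a Euclidean ball~\cite{Nesterov}. It is also a Moreau envelope, and such envelopes serve as Lyapunov functions in stochastic approximation~\cite{CMSS}. Some constrained bandit algorithms obtain bounded multipliers by truncating them~\cite{ZJ}. Here the truncation occurs only in the analysis, and the policy continues to use the true backlogs.

\paragraph{Online learning in queue control.}
Chadaga and Modiano~\cite{CM} combine DPP with optimism~\cite{ACF}, using a terminal backlog penalty and a static benchmark. They estimate transmission costs, so their errors are not multiplied by backlogs. MaxWeight with optimistic service rates is studied in~\cite{YSY,FLW}, where the objective is queue length. The model, the policy and the theorem considered below are due to~\cite{MSP}, and we know of no other proof of that theorem.

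\section{The Model}

We recall the setting of~\cite{MSP}. In each slot $t\in[T]$ one task arrives. Its type $X_t\in[K]$ is independent of the past and equals $k$ with probability $\lambda_k>0$. Having seen $X_t$, the controller picks a chatbot cost $c_t\in[0,1]$ and a queue $a_t\in[K]$.

\paragraph{Chatbot and human service.}
The chatbot resolves the new task with probability $p_{X_t}c_t$. Otherwise the task joins queue $X_t$. If queue $a_t$ was nonempty at the start of the slot, the human agent completes one of its tasks with probability $\mu_{a_t}$. Each outcome uses fresh independent randomness. The controller knows neither $\bm\lambda$ nor the parameters $p_k,\mu_k\in(0,1]$.

\paragraph{Queue dynamics.}
Let $A_{t,k}$ and $D_{t,k}$ indicate an arrival to and a departure from queue $k$ in slot $t$. The backlog vector satisfies $\bm Q_1=\bm 0$ and $\bm Q_{t+1}=\bm Q_t+\bm A_t-\bm D_t$. Write $\mathcal H_t$ for the history before $X_t$ is drawn, and $\mathcal F_t$ for this history together with $(X_t,c_t,a_t)$. Then
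\begin{equation}\label{eq:means}
\E[A_{t,k}\mid\mathcal F_t]=\ind\{X_t=k\}(1-p_kc_t),
\qquad
\E[D_{t,k}\mid\mathcal F_t]=\ind\{a_t=k,\ Q_{t,k}>0\}\,\mu_k .
\end{equation}

\subsection{Cost Objective and Regret}

Each unfinished task of type $k$ costs a known amount $r_k\in[r_{\min},r_{\max}]$, where $r_{\min}>0$. Throughout, the inner product and the norm are weighted:
$$
\langle\bm x,\bm q\rangle:=\sum_{k=1}^K r_kx_kq_k,
\qquad
\|\bm q\|:=\langle\bm q,\bm q\rangle^{1/2}.
$$
With $\bm 1=(1,\dots,1)$, the cost and the regret of a policy $\pi$ are
$$
C_T^\pi:=\sum_{t=1}^Tc_t^\pi+\langle\bm 1,\bm Q_{T+1}^\pi\rangle,
\qquad
R_T^\pi:=\E[C_T^\pi]-\inf_{\pi'\in\Pi}\E[C_T^{\pi'}].
$$
The class $\Pi$ contains all nonanticipating, possibly randomized policies, including those that know the parameters. We drop the superscript when the policy is clear.

\subsection{Lower Bound via Static Optimization Problem}

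The static benchmark assigns a chatbot cost $u_k$ and a share $\rho_k$ of the human agent's time to each type:
\begin{equation}\label{eq:LP}
\OPT:=\min_{\bm u\in[0,1]^K,\ \bm\rho\ge\bm 0}
\Big\{\sum_k\lambda_ku_k\ :\ \lambda_k(1-p_ku_k)\le\mu_k\rho_k\ \ \forall k,\quad\sum_k\rho_k\le1\Big\}.
\end{equation}
This program is assumed feasible. Let $\bm y^*\ge\bm0$ and $\nu^*\ge0$ be optimal multipliers for its two groups of constraints. Strong duality states that, for all $\bm u\in[0,1]^K$ and $\bm\rho\ge\bm 0$,
\begin{equation}\label{eq:duality}
\sum_k\lambda_ku_k+\sum_ky_k^*\big(\lambda_k(1-p_ku_k)-\mu_k\rho_k\big)+\nu^*\Big(\sum_k\rho_k-1\Big)\ge\OPT .
\end{equation}
A feasible point has \emph{slack} $s\ge0$ if $\lambda_k(1-p_ku_k)+s\le\mu_k\rho_k$ for all $k$. The regret theorem of~\cite{MSP} rests on two hypotheses.
\begin{itemize}
\item[(R)] The terminal weights satisfy $r_k\ge y_k^*$ for all $k$.
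\item[(S)] Some feasible point of~\eqref{eq:LP} has slack $\varepsilon>0$.
\end{itemize}
Hypothesis (S) is the one named in that theorem. Hypothesis (R) is introduced in~\cite[Theorem~1]{MSP} and enters the regret analysis through~\cite[Proposition~1]{MSP}. It cannot be dropped (Remark~\ref{rem:R}).

\begin{proposition}\label{prop:lower}
Every policy in $\Pi$ satisfies
$$
\E\Big[\sum_{t=1}^Tc_t+\sum_{k=1}^Ky_k^*Q_{T+1,k}\Big]\ge T\cdot\OPT .
$$
In particular, under \textup{(R)}, $R_T^\pi\le\E[C_T^\pi]-T\cdot\OPT$ for every $\pi\in\Pi$.
\end{proposition}

Appendix~\ref{app:lower} gives the proof.

\section{\texttt{UCB-DPP} Policy}

The policy has parameters $V>0$ and $\delta\in(0,1)$, and only uses costs $c_t\in\{0,1\}$.

\paragraph{Estimation of $\bm\mu$ and $\bm p$.}
Slot $t$ yields a Bernoulli sample of $\mu_{a_t}$ if $Q_{t,a_t}>0$, and a Bernoulli sample of $p_{X_t}$ if $c_t=1$. All $2K$ parameters are estimated in the same way. If a parameter has $n\ge1$ samples at the end of slot $t$, its estimate is their mean and its confidence radius is
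$$
\sqrt{\frac{\log(4Kt/\delta)}{2n}} .
$$
If it has no samples, the estimate is $0$ and the radius is $1$. Denote the estimates by $\hat\mu_k(t),\hat p_k(t)$ and the radii by $\beta_k^\mu(t),\beta_k^p(t)$. The optimistic estimates are
$$
\bar\mu_k(t):=\min\{1,\hat\mu_k(t)+\beta^\mu_k(t)\},
\qquad
\bar p_k(t):=\min\{1,\hat p_k(t)+\beta^p_k(t)\}.
$$

\paragraph{Drift-Plus-Penalty rule.}
With ties broken arbitrarily, the decisions in slot $t$ are
\begin{equation}\label{eq:policy}
c_t=\ind\{r_{X_t}Q_{t,X_t}\bar p_{X_t}(t-1)\ge V\},
\qquad
a_t\in\arg\max_{k\in[K]}r_kQ_{t,k}\bar\mu_k(t-1).
\end{equation}
Note that $c_t$ minimizes $Vc+r_{X_t}Q_{t,X_t}(1-\bar p_{X_t}(t-1)c)$ over $c\in[0,1]$.

\paragraph{The potential.}
Fix $\gamma>0$, a constant used only in the analysis, and define
\begin{equation}\label{eq:H}
H(\bm q):=\min_{w\ge V}\Big\{\frac{\|\bm q\|^2}{2w}+\frac{\gamma^2(w-V)}{2}\Big\}.
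\end{equation}
The minimum is attained at $w=\max\{V,\|\bm q\|/\gamma\}$. Hence $H(\bm q)$ equals $\|\bm q\|^2/(2V)$ if $\|\bm q\|\le\gamma V$, and $\gamma\|\bm q\|-\gamma^2V/2$ otherwise. Set
$$
W_t:=\max\{V,\|\bm Q_t\|/\gamma\},
\qquad
\Lambda:=\gamma\sqrt{r_{\max}} .
$$
The next lemma bounds the increments of $H$, bounds its slope, and shows that it covers a linear terminal penalty.

\begin{lemma}[Properties of the potential]\label{lem:potential}
On every sample path, for all $t\in[T]$ and $k\in[K]$:
\begin{enumerate}
\item[\textup{(i)}] $H(\bm Q_{t+1})-H(\bm Q_t)\le\langle\bm Q_t,\bm A_t-\bm D_t\rangle/W_t+r_{\max}/V$;
\item[\textup{(ii)}] $r_kQ_{t,k}/W_t\le\Lambda$;
\item[\textup{(iii)}] $\langle\bm x,\bm Q_{T+1}\rangle\le H(\bm Q_{T+1})+V\|\bm x\|^2/2$ whenever $\|\bm x\|\le\gamma$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:potential} for the proof.

\section{Regret Bound}\label{sec:regret}

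From now on the policy is \texttt{UCB-DPP}. Let $\G_t\in\mathcal H_t$ be the \emph{good event} that all the confidence intervals used in slot $t$ are correct:
$$
\G_t:=\big\{|\hat\mu_k(t-1)-\mu_k|\le\beta_k^\mu(t-1)\ \text{ and }\ |\hat p_k(t-1)-p_k|\le\beta_k^p(t-1)\ \text{ for all }k\big\}.
$$
Since the true parameters are at most $1$, on $\G_t$ we have
\begin{equation}\label{eq:optimism}
0\le\bar\mu_k(t-1)-\mu_k\le2\beta^\mu_k(t-1),
\qquad
0\le\bar p_k(t-1)-p_k\le2\beta^p_k(t-1).
\end{equation}
Let $b_t$ be the sum of the radii of the parameters sampled in slot $t$:
$$
b_t:=c_t\,\beta^p_{X_t}(t-1)+\ind\{Q_{t,a_t}>0\}\,\beta^\mu_{a_t}(t-1).
$$

\begin{lemma}[Cost decomposition]\label{lem:decomposition}
Assume \textup{(S)}. Let $\bm x\in\mathbb R^K$ and $\gamma\ge\max\{\|\bm x\|,\,1/(\varepsilon\sqrt{r_{\min}})\}$. Then
$$
\E\Big[\sum_{t=1}^Tc_t+\langle\bm x,\bm Q_{T+1}\rangle\Big]-T\cdot\OPT
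\le\frac{r_{\max}T}{V}+\frac{V\|\bm x\|^2}{2}
+(1+\Lambda)\sum_{t=1}^T\Prob(\overline{\G}_t)
+2\Lambda\,\E\Big[\sum_{t=1}^Tb_t\Big].
$$
\end{lemma}

No term on the right is weighted by a queue length. The two sums are the ones found in the analysis of an ordinary multi-armed bandit.

\paragraph{Control of the bad event.}
The first sum is handled by a union bound.

\begin{proposition}\label{prop:bad}
For every $t\in[T]$, $\Prob(\overline{\G}_t)\le\delta$.
\end{proposition}

\paragraph{Control of the estimation errors.}
The second is handled by counting samples. Put $L:=\log(4KT/\delta)$, so that $L>1$.

\begin{proposition}\label{prop:radii}
On every sample path, $\sum_{t=1}^Tb_t\le4\sqrt{KTL}$.
\end{proposition}

\paragraph{Final regret bound.}
Taking $\bm x=\bm 1$ gives~\cite[Theorem~2]{MSP} with an explicit constant.

\begin{theorem}\label{thm:main}
Assume \textup{(R)} and \textup{(S)}. For $T\ge2$, $V=\sqrt T$ and $\delta=T^{-2}$,
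\begin{equation}\label{eq:main}
R_T^{\texttt{UCB-DPP}}\le11\max\Big\{Kr_{\max},\ \frac1\varepsilon\sqrt{\frac{Kr_{\max}}{r_{\min}}}\Big\}\sqrt{T\log(4KT^3)} .
\end{equation}
Moreover, $R_T^{\texttt{UCB-DPP}}=\mathcal O(K\sqrt{T\log T})$, with a constant that depends only on $\varepsilon$, $r_{\min}$ and $r_{\max}$.
\end{theorem}

Hypothesis (S) forces $K\varepsilon\le1$, so for fixed $r_{\min},r_{\max}$ the bound~\eqref{eq:main} is of order $\varepsilon^{-1}\sqrt{KTL}$. In comparison, the explicit bound in~\cite[Appendix~C.5]{MSP} has a leading term of order $\varepsilon^{-1}K\sqrt{TL}$ once the cost of the strictly feasible point is bounded by one.

Mean-rate stability follows from another choice of $\bm x$, and needs only (S). Take $x_k=1+y_k^*/r_k$ in Lemma~\ref{lem:decomposition}, with the smallest admissible $\gamma$, and subtract the inequality of Proposition~\ref{prop:lower}. Neither $\bm x$ nor $\gamma$ depends on $T$. For a fixed instance and the tuning of Theorem~\ref{thm:main}, Propositions~\ref{prop:bad} and~\ref{prop:radii} therefore give
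\begin{equation}\label{eq:stability}
\sum_kr_k\,\E[Q_{T+1,k}]=\mathcal O\big(\sqrt{T\log T}\big),
\qquad\text{so}\qquad
\frac{\E[Q_{T+1,k}]}{T}\to0\quad\text{for all }k .
\end{equation}

Appendix~\ref{app:regret} proves Lemma~\ref{lem:decomposition}, the two propositions and the theorem. The following remarks concern the hypotheses and are not used in those proofs.

\begin{remark}[Role of (R)]\label{rem:R}
Without \textup{(R)} the regret can be linear. Take $K=1$, $p_1=1$ and $\mu_1=r_1=1/2$. Then \textup{(S)} holds with $\varepsilon=1/2$, while $\OPT=1/2$ and $y_1^*=1$. The policy that never pays for the chatbot has a nonempty queue from slot $2$ on, so its expected cost is $(T+1)/4$. By Proposition~\ref{prop:lower} and~\eqref{eq:stability}, \texttt{UCB-DPP} spends at least $T/2-o(T)$ in expectation.
\end{remark}

\begin{remark}[Critical load]\label{rem:critical}
Suppose that~\eqref{eq:LP} is feasible but no point has positive slack. Then $\sum_k\lambda_k(1-p_k)/\mu_k=1$. As $\lambda_kp_k>0$, every feasible point has $\bm u=\bm 1$, and $\OPT=1$. In the proof of Lemma~\ref{lem:decomposition}, hypothesis \textup{(S)} serves only to obtain~\eqref{eq:key}. When $\OPT=1$, that inequality follows for every $\gamma$ by adding $(W_t-V)c_t\le W_t-V$ to~\eqref{eq:comparison} with $s=0$. Choosing $\bm x=\bm 1$ and $\gamma=\sqrt{Kr_{\max}}$ shows that, under \textup{(R)}, the regret is again $\mathcal O(K\sqrt{T\log T})$.
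\end{remark}

\section{Conclusion, Limitations and Open Directions}

One potential with bounded slope accounts for the chatbot cost, the estimation errors and the terminal backlog of \texttt{UCB-DPP}. The regret bound and mean-rate stability are two instances of the resulting inequality.

The argument says less about the backlog itself. The intermediate estimate in~\cite[Proposition~3]{MSP}, which the regret theorem turns out not to need, is sharper than~\eqref{eq:stability} by a factor $\sqrt{\log T}$. As in~\cite{MSP}, stability refers to the family of policies tuned to each horizon. Finally, \eqref{eq:main} deteriorates as $\varepsilon\to0$, although Remark~\ref{rem:critical} gives the same rate in $T$ at zero slack. We leave open whether a bound holds uniformly in $\varepsilon$.

\appendix

\section{Lower Bound via Static Optimization Problem}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}}

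This is the averaging argument of~\cite[Theorem~1]{MSP}. Given a policy, let
$$
u_k:=\frac1T\sum_{t=1}^T\E[c_t\mid X_t=k]\in[0,1],
\qquad
\rho_k:=\frac1T\sum_{t=1}^T\Prob(a_t=k,\ Q_{t,k}>0).
$$
Then $\sum_k\rho_k\le1$ and $\E[\sum_tc_t]=T\sum_k\lambda_ku_k$. Taking expectations in~\eqref{eq:means} and summing over $t$ gives
$$
\E[Q_{T+1,k}]=T\big(\lambda_k(1-p_ku_k)-\mu_k\rho_k\big).
$$
Multiply~\eqref{eq:duality} by $T$ and drop the nonpositive term containing $\nu^*$. This is the first claim. Under (R) it implies $\E[C_T^{\pi'}]\ge T\cdot\OPT$ for all $\pi'\in\Pi$, which gives the second. \hfill$\square$

\section{\texttt{UCB-DPP} Policy}\label{app:potential}

\subsection{Proof of Lemma~\ref{lem:potential}}

(i) In~\eqref{eq:H}, the choice $w=W_t$ is optimal for $\bm Q_t$ and admissible for $\bm Q_{t+1}$. Therefore
$$
H(\bm Q_{t+1})-H(\bm Q_t)\le\frac{\|\bm Q_{t+1}\|^2-\|\bm Q_t\|^2}{2W_t}
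=\frac{\langle\bm Q_t,\bm A_t-\bm D_t\rangle}{W_t}+\frac{\|\bm A_t-\bm D_t\|^2}{2W_t}.
$$
A slot has at most one arrival and one departure, so $\|\bm A_t-\bm D_t\|^2\le2r_{\max}$. Now use $W_t\ge V$.

\medskip\noindent
(ii) We have $r_kQ_{t,k}\le\sqrt{r_k}\,\|\bm Q_t\|\le\sqrt{r_{\max}}\,\gamma W_t$.

\medskip\noindent
(iii) For every $\bm q$ and every $w\ge V$, the inequalities $\|\bm q-w\bm x\|^2\ge0$ and $\|\bm x\|\le\gamma$ give
$$
\langle\bm x,\bm q\rangle\le\frac{\|\bm q\|^2}{2w}+\frac{w\|\bm x\|^2}{2}
\le\frac{\|\bm q\|^2}{2w}+\frac{\gamma^2(w-V)}{2}+\frac{V\|\bm x\|^2}{2}.
$$
Minimize over $w$. \hfill$\square$

\section{Regret Bound}\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:decomposition}}

Fix $t$, and write $\bar p_k,\bar\mu_k$ for $\bar p_k(t-1),\bar\mu_k(t-1)$. These estimates, $\bm Q_t$, $W_t$ and the event $\G_t$ are all determined by $\mathcal H_t$. Define the true and the optimistic drift by
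\begin{align*}
d_t&:=r_{X_t}Q_{t,X_t}(1-p_{X_t}c_t)-r_{a_t}Q_{t,a_t}\mu_{a_t},\\
\bar d_t&:=r_{X_t}Q_{t,X_t}(1-\bar p_{X_t}c_t)-r_{a_t}Q_{t,a_t}\bar\mu_{a_t}.
\end{align*}
By~\eqref{eq:means}, $d_t=\E[\langle\bm Q_t,\bm A_t-\bm D_t\rangle\mid\mathcal F_t]$.

\paragraph{Comparison with a static rule.}
Let $(\bm u,\bm\rho)$ be a feasible point with slack $s\ge0$. By the choice~\eqref{eq:policy} of $c_t$ and $a_t$, and because $\sum_k\rho_k\le1$,
$$
Vc_t+\bar d_t\le Vu_{X_t}+r_{X_t}Q_{t,X_t}(1-\bar p_{X_t}u_{X_t})-\sum_k\rho_kr_kQ_{t,k}\bar\mu_k .
$$
On $\G_t$, replacing $\bar p_k,\bar\mu_k$ by $p_k,\mu_k$ can only increase the right-hand side, by~\eqref{eq:optimism}. Averaging over $X_t$ then gives
\begin{equation}\label{eq:comparison}
\E[Vc_t+\bar d_t\mid\mathcal H_t]\le V\sum_k\lambda_ku_k-s\sum_kr_kQ_{t,k}
\qquad\text{on }\G_t .
\end{equation}

\paragraph{The two regimes.}
We claim that
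\begin{equation}\label{eq:key}
\E\big[c_t+\bar d_t/W_t\mid\mathcal H_t\big]\le\OPT
\qquad\text{on }\G_t .
\end{equation}
If $W_t=V$, this is~\eqref{eq:comparison} for an optimal point of~\eqref{eq:LP} and $s=0$. If $W_t>V$, then $\|\bm Q_t\|=\gamma W_t$, and hence
$$
\varepsilon\sum_kr_kQ_{t,k}\ge\varepsilon\Big(\sum_kr_k^2Q_{t,k}^2\Big)^{1/2}\ge\varepsilon\sqrt{r_{\min}}\,\gamma W_t\ge W_t .
$$
Apply~\eqref{eq:comparison} to the point given by (S). Since $c_t\le1$ and $\sum_k\lambda_ku_k\le1$,
$$
\E[W_tc_t+\bar d_t\mid\mathcal H_t]\le(W_t-V)+\E[Vc_t+\bar d_t\mid\mathcal H_t]\le(W_t-V)+V-W_t=0 .
$$
As $\OPT\ge0$, the claim holds in this case too.

\paragraph{Conclusion.}
On $\G_t$, Lemma~\ref{lem:potential}(ii) and~\eqref{eq:optimism} give
$$
\frac{d_t-\bar d_t}{W_t}
=\frac{r_{X_t}Q_{t,X_t}}{W_t}\,c_t(\bar p_{X_t}-p_{X_t})+\frac{r_{a_t}Q_{t,a_t}}{W_t}\,(\bar\mu_{a_t}-\mu_{a_t})
\le2\Lambda b_t .
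$$
Outside $\G_t$, Lemma~\ref{lem:potential}(ii) gives $c_t+d_t/W_t\le1+\Lambda$. Combining these two bounds with Lemma~\ref{lem:potential}(i) and~\eqref{eq:key}, and using $\OPT\ge0$ and $b_t\ge0$, we obtain
\begin{align*}
\E\big[c_t+H(\bm Q_{t+1})-H(\bm Q_t)\big]
&\le\frac{r_{\max}}V+\E\Big[c_t+\frac{d_t}{W_t}\Big]\\
&\le\frac{r_{\max}}V+\OPT+(1+\Lambda)\,\Prob(\overline{\G}_t)+2\Lambda\,\E[b_t].
\end{align*}
Sum over $t\in[T]$. Since $H(\bm Q_1)=0$, the left-hand side telescopes to $\E[\sum_tc_t+H(\bm Q_{T+1})]$. Lemma~\ref{lem:potential}(iii) completes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:bad}}

We may generate the process by drawing in advance an i.i.d.\ Bernoulli sequence for each of the $2K$ parameters, and revealing its next entry whenever that parameter is sampled. An interval based on no samples is always correct, so $\G_1$ always holds. Suppose that $\G_t$ fails for some $t\ge2$. Then, for one of the sequences and some $n\in[t-1]$, the mean of the first $n$ entries differs from its expectation by more than
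$$
z_n:=\sqrt{\frac{\log(4K(t-1)/\delta)}{2n}} .
$$
Hoeffding's inequality~\cite{Hoeffding} states that the mean of $n$ independent $[0,1]$-valued variables differs from its expectation by more than $z>0$ with probability at most $2e^{-2nz^2}$. At $z=z_n$ this equals $\delta/(2K(t-1))$. Sum over the $2K(t-1)$ choices of the sequence and of $n$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:radii}}

The sum $\sum_tb_t$ has one term for each sample, namely the radius of the sampled parameter just before that sample is taken. For the $n$-th sample of a parameter this radius is at most $\sqrt{L/n}$. Indeed, it equals $1\le\sqrt L$ if $n=1$, and is at most $\sqrt{L/(2(n-1))}\le\sqrt{L/n}$ if $n\ge2$. Let $n_1,\dots,n_{2K}$ be the final sample counts, whose sum is at most $2T$. By Cauchy--Schwarz,
$$
\sum_{t=1}^Tb_t\le\sum_{j=1}^{2K}\sum_{n=1}^{n_j}\sqrt{\frac Ln}\le2\sqrt L\sum_{j=1}^{2K}\sqrt{n_j}\le2\sqrt{L\cdot2K\cdot2T}=4\sqrt{KTL}.
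\eqno\square
$$

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Lemma~\ref{lem:decomposition} with $\bm x=\bm 1$ and $\gamma=\max\{\sqrt{Kr_{\max}},\,1/(\varepsilon\sqrt{r_{\min}})\}$, which is allowed because $\|\bm 1\|^2\le Kr_{\max}$. For $V=\sqrt T$ and $\delta=T^{-2}$ we have $L=\log(4KT^3)$, and Propositions~\ref{prop:lower}--\ref{prop:radii} give
$$
R_T^{\texttt{UCB-DPP}}\le r_{\max}\sqrt T+\frac{Kr_{\max}\sqrt T}{2}+\frac{1+\Lambda}{T}+8\Lambda\sqrt{KTL}.
$$
Here $\Lambda=\max\{r_{\max}\sqrt K,\ \varepsilon^{-1}\sqrt{r_{\max}/r_{\min}}\}$, and $\Lambda\ge1$ because $\varepsilon\le1$. The first two terms add up to at most $\frac32\Lambda\sqrt{KT}$, and the third is at most $\Lambda$. The total is thus at most $11\Lambda\sqrt{KTL}$, which is~\eqref{eq:main}.

If $K\le T$, then $L\le6\log T$, and~\eqref{eq:main} is $\mathcal O(K\sqrt{T\log T})$. If $K>T$, the same order follows from the trivial bound $R_T^{\texttt{UCB-DPP}}\le(1+r_{\max})T\le(1+r_{\max})K$. \hfill$\square$

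\end{document}
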